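# Non-monotone DR-submodular Maximization over Arbitrary Convex Sets: The Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for maximizing a non-negative DR-submodular function over a general convex set $\mathcal K\subseteq[0,1]^n$ are usually expressed through $m=\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty$. The best known ratio is $(1-m)/4$. It is optimal for constant $m$, and it vanishes as $m$ tends to $1$.

We determine how far this ratio can be improved when $m$ may depend on $n$. With polynomially many value and gradient queries in $\mathcal K$, the optimal ratio is $\Theta(\max\{1-m,\,1/\sqrt n\})$, both offline and online. The ratio $(1-m)/4$ is asymptotically optimal, constant included, when $(1-m)\sqrt n\to\infty$. It can be beaten by an unbounded factor when $(1-m)\sqrt n\to0$. In particular, every convex set admits a $(1/4-\epsilon)/\sqrt n$-approximation. Queries outside $\mathcal K$ improve this worst-case ratio by at most a polylogarithmic factor.

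## 1 Introduction

We study the maximization of a non-negative, possibly non-monotone, DR-submodular function $F$ over a compact convex set $\mathcal K\subseteq[0,1]^n$. Vondrák [18] showed that no constant ratio is achievable with sub-exponentially many queries. Dürr, Thắng, Srivastav and Tible [6] nevertheless obtained the ratio $(1-m)/(3\sqrt3)$, where $m=\min_{\mathbf x\in\mathcal K}\|\mathbf x\|_\infty$. They asked how the best ratio depends on the parameters of the problem. For constant $m$, the answer is now known to be $(1-m)/4$ [4, 11].

This leaves open the approximability of the problem with no assumption on $\mathcal K$. Rescale the bounding box of $\mathcal K$ to the unit cube and average $n$ points of $\mathcal K$, each minimizing one coordinate. This gives $1-m\ge1/n$, so the known algorithms yield about $1/(4n)$. The known hardness theorems exclude only constant ratios. We show that the right order is $1/\sqrt n$.

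The set $\mathcal K$ is known to the algorithm, and a *query* at $\mathbf x$ returns $F(\mathbf x)$ and $\nabla F(\mathbf x)$. A query is *feasible* if $\mathbf x\in\mathcal K$, which is the access assumed in [6]. Algorithms may be adaptive and randomized. An algorithm has *ratio* $\alpha$ on $\mathcal K$ if, for every objective, its output $\mathbf x\in\mathcal K$ satisfies
$$\mathbb E\,F(\mathbf x)\ge\alpha\cdot\mathrm{OPT},\qquad \mathrm{OPT}=\max_{\mathcal K}F.$$
Our lower bounds allow unlimited computation. Our algorithms solve convex programs over $\mathcal K$, such as projections, which we treat as exact.

In the online setting, objectives $F^1,\dots,F^T$ are fixed in advance. In round $t$ the algorithm plays $\mathbf x^t\in\mathcal K$ and then queries $F^t$. It has *$(\alpha,\beta)$-regret* if
$$\frac1T\sum_t\mathbb E\,F^t(\mathbf x^t)\ \ge\ \alpha\max_{\mathbf y\in\mathcal K}\frac1T\sum_tF^t(\mathbf y)-\beta .$$

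### 1.1 Our contributions

Table 1 lists the results for polynomially many queries.

| Setting | Achievable ratio | Upper bound on the ratio |
|---|---|---|
| Earlier work [4, 11] | $\frac{1-m}4$ | $\frac{1-m}4+\epsilon$, for constant $m$ and $\epsilon$ |
| Offline, feasible queries | $(\frac14-\epsilon)\max\{1-m,n^{-1/2}\}$ | $\frac{1-m}4+O\big(n^{-1/2}+(1-m)^{2/3}n^{-1/6}\big)$ |
| Offline, arbitrary queries, worst $\mathcal K$ | $(\frac14-\epsilon)\,n^{-1/2}$ | $O(n^{-1/2}\log^{3/2}n)$ |
| Online, feasible queries | $\frac14\max\{1-m,n^{-1/2}\}$ | as in the second row |

*Table 1. The last three rows are new.*

**Lower bounds.** Theorem 1 gives the bound in the second row for every $m\in[0,1]$. This bound is always $O(\max\{1-m,n^{-1/2}\})$, and it is $(1+o(1))(1-m)/4$ when $(1-m)\sqrt n\to\infty$. Theorem 2 allows queries anywhere in the cube. Its feasible set is the cube cut by one linear inequality.

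**Offline setting.** The Frank–Wolfe algorithm of [6] has worst-case ratio $O(1/n)$ from any starting point chosen in advance (Proposition 1). We construct $n+1$ starting points, depending only on $\mathcal K$, that together give $\Omega(1/\sqrt n)$ (Theorem 3). Larger families give a trade-off. For $\alpha$ between order $\sqrt{\log n/n}$ and a small constant, the number of feasible queries needed for ratio $\alpha$ on all convex sets lies between $e^{\Omega(\alpha^2n)}$ and $e^{O(\alpha^2n\log(1/\alpha))}$ (Corollary 1).

**Online setting.** The same starting points give an online algorithm whose regret decays as $1/\sqrt T$ (Theorem 4).

### 1.2 Related work

**Offline maximization.** Du et al. [5] improved the constant of [6] to $1/4$, and Du [4] achieved it in polynomial time. Mualem and Feldman [11] proved it optimal for constant $m<1$. Their theorem covers all sub-exponential algorithms, and the new content of Theorem 1 is the regime $m\to1$. Mualem, Tukan and Feldman [12] obtain better ratios when $\mathcal K$ has a down-closed part. For down-closed sets, see Aggarwal and Du [1] and the exact threshold of Chen et al. [3]. Pedramfar and Aggarwal [15] determine the optimal ratios with feasible queries for monotone objectives. We know of no earlier work that determines the dependence on $n$ for general convex sets.

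**Online maximization.** Thắng and Srivastav [17] obtained the ratio of [6] online, and [11] raised it to $(1-m)/4$. Zhang et al. [19] reach that ratio by gradient ascent on averaged gradients (see also [14]). We use their method as a subroutine.

**Techniques.** Our hard objectives start from the product term in Vondrák's directed-cut instance [18], which also underlies [11]. As in [11], the parameter $m$ is controlled by one added vertex. The smoothing in those papers is designed for a fixed gap, and we replace it by an explicit construction that supports a gap of $\sqrt n$. Hidden random sets were used for polynomial gaps in submodular minimization by Svitkina and Fleischer [16]. Our set systems are variants of the polynomial designs of [9, 13]. The algorithms use the proportionally fair point [10] and a sampling lemma of Buchbinder et al. [2].

## 2 Preliminaries and Notations

Vectors are bold. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are coordinate-wise. We write $\mathbf 1_A$ for the indicator of $A$, and $\mathbf u(A)=\sum_{i\in A}u_i$.

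An *objective* is a continuously differentiable function $F:[0,1]^n\to\mathbb R_{\ge0}$ that is *DR-submodular*, meaning that $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. A $C^2$ function is DR-submodular exactly when all entries of its Hessian are non-positive. An objective is concave in each coordinate.

### Properties of DR-submodularity

We use three known facts. The last two are proved in the appendix, in the form stated here.

**Lemma 1** ([8], [6, Lemma 1]). *For every objective $F$ and all $\mathbf x,\mathbf y\in[0,1]^n$,*
$$\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\ge F(\mathbf x\vee\mathbf y)+F(\mathbf x\wedge\mathbf y)-2F(\mathbf x).$$

**Lemma 2** (after [2]). *Let $\rho\in[0,1]$, and let $\mathbf X$ be a finitely supported random vector with $\mathbf y\le\mathbf X\le\mathbf 1$ and $\mathbb E[\mathbf 1-\mathbf X]\ge\rho(\mathbf 1-\mathbf y)$. Then $\mathbb E\,F(\mathbf X)\ge\rho F(\mathbf y)$ for every objective $F$.*

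**Lemma 3** (after [19]). *Let $\mathbf p,\mathbf z,\mathbf y\in[0,1]^n$ and $\mathbf x_\theta=(1-\theta)\mathbf p+\theta\mathbf z$. For every objective $F$,*
$$4F(\mathbf x_{1/2})+\int_0^{1/2}\frac{\langle\nabla F(\mathbf x_\theta),\mathbf y-\mathbf z\rangle}{(1-\theta)^3}\,d\theta\ \ge\ \int_0^{1/2}\frac{F(\mathbf x_\theta\vee\mathbf y)}{(1-\theta)^3}\,d\theta .$$

## 3 Lower Bounds

In this section we describe some coordinates by $x_i$ itself, and call them *direct*. We describe others by $1-x_i$, and call them *reflected*. In these variables, a $C^2$ function is DR-submodular exactly when it obeys the following rule.

> **Sign rule.** Second derivatives in two direct variables, or in two reflected variables, are non-positive. Second derivatives in one variable of each kind are non-negative.

The product $ab$ of a direct and a reflected quantity obeys this rule. Our instances reward such a product on hidden sets of coordinates. We first flatten the product where both factors are small.

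Let $\psi:\mathbb R\to\mathbb R$ be the $C^2$ function with $\psi(z)=1-z$ for $z\le\frac12$, with $\psi''(z)=6(z-\frac12)(\frac32-z)$ on $[\frac12,\frac32]$, and with $\psi(z)=0$ for $z\ge\frac32$. It satisfies
$$\psi\ge0,\qquad -1\le\psi'\le0,\qquad 0\le\psi''\le\tfrac32,\qquad \psi(z)\le1\ \text{ for } z\ge0 .$$
For $a\ge0$, $b\in\mathbb R$ and thresholds $t,r>0$, define
$$\Gamma(a,t;b,r)=(t-a)(r-b)-t\psi(a/t)\cdot r\psi(b/r).$$

**Lemma 4.** *The function $\Gamma$ has the following properties.*

1. *$\Gamma=0$ if $a\le t/2$ and $b\le r/2$.*
2. *$\Gamma\ge ab-ar-t\max\{b,0\}$.*
3. *$\Gamma_{aa}\le0$, $\ -\frac{3t}{2r}\le\Gamma_{bb}\le0$, and $0\le\Gamma_{ab}\le1$.*

*Proof.* The first claim follows from the definition of $\psi$.

For the second, suppose first that $b\ge0$. The subtracted product is then at most $tr$, so $\Gamma\ge ab-ar-bt$. If $b<0$, then $\Gamma=(r-b)\big(t-a-t\psi(a/t)\big)\ge-a(r-b)$.

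The third claim follows from
$$\Gamma_{aa}=-\tfrac rt\,\psi''(a/t)\,\psi(b/r),\quad \Gamma_{bb}=-\tfrac tr\,\psi(a/t)\,\psi''(b/r),\quad \Gamma_{ab}=1-\psi'(a/t)\,\psi'(b/r).\qquad\square$$

We also need the standard indistinguishability argument.

**Lemma 5.** *Let $F_0$ be an objective with $\max_{\mathcal K}F_0\le v_0$, and let $F$ be a random objective that always has $\max_{\mathcal K}F\ge v_1>0$. Suppose that for each $\mathbf x$ that lies in $\mathcal K$ or may be queried, $F=F_0$ near $\mathbf x$ with probability at least $1-\delta$. Then every algorithm with at most $Q$ queries has ratio at most $v_0/v_1+(Q+1)\delta$ on $\mathcal K$.*

*Proof.* Fix the coins of the algorithm and run it on $F_0$. With probability at least $1-(Q+1)\delta$, the two objectives agree near all queries and near the output. In that case the run on $F$ is identical, and its output has value at most $(v_0/v_1)\max_{\mathcal K}F$. Otherwise the value is at most $\max_{\mathcal K}F$. Divide by $\max_{\mathcal K}F$ and average over $F$ and the coins. $\square$

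### 3.1 Feasible queries

**Lemma 6.** *Let $A_1,\dots,A_N\subseteq[\nu]$ have size $s_1$, and let $B_1,\dots,B_N\subseteq[\nu]$ have size $s_2$. Suppose that $0<\gamma_1\le\gamma_2$ and*
$$|A_f\cap A_g|\le\gamma_1s_1,\qquad |B_f\cap B_g|\le\gamma_2s_2\qquad(f\ne g).$$
*Let $n\ge2\nu+2$, $m\in[0,1]$ and $\rho=1-m$. There is a polytope $\mathcal K\subseteq[0,1]^n$ with $\min_{\mathcal K}\|\mathbf x\|_\infty=m$ on which $Q$ feasible queries give ratio at most*
$$\frac\rho4+\frac{3\gamma_1}{2\gamma_2}\Big(\rho+\frac{\rho^2\nu}{4s_2}\Big)+8\gamma_2+\frac{Q+1}{\gamma_1N}.\tag{1}$$

*Proof.* Write the first $2\nu+1$ coordinates as $(\mathbf u,\mathbf 1-\mathbf w,1-\zeta)$, with $\mathbf u,\mathbf w\in[0,1]^\nu$. Thus $\mathbf u$ is direct, while $\mathbf w$ and $\zeta$ are reflected. The remaining coordinates equal $m$ on $\mathcal K$, and the objectives ignore them.

In the variables $(\mathbf u,\mathbf w,\zeta)$, let $\mathcal K$ be the convex hull of
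$$\mathbf v_0=(\mathbf 0,\rho\mathbf 1,1)\qquad\text{and}\qquad\mathbf v_f=(\mathbf 1_{A_f},\mathbf 1_{B_f},0),\quad f\in[N].$$
In the original coordinates, every point of $\mathcal K$ has infinity norm at least $m$, and $\mathbf v_0$ attains this value.

Set $t=4\gamma_1$, $r=4\gamma_2$ and $\kappa=3t/(2r)$. For $f\in[N]$, put
$$U=\frac{\|\mathbf u\|_1}{s_1},\qquad W=\frac{\|\mathbf w\|_1}{s_2},\qquad a=\frac{\mathbf u(A_f)}{s_1},\qquad b=\frac{\mathbf w(B_f)}{s_2}-\rho\zeta ,$$
and define
$$F_0=\rho\zeta U+\kappa\rho(1-\zeta)W+t+r,\qquad F_f=F_0+\Gamma(a,t;b,r).$$

*DR-submodularity.* The function $F_0$ is non-negative and obeys the sign rule. For $F_f$ we use Lemma 4(3). The derivatives in $(u_i,u_j)$, $(w_i,w_j)$ and $(\zeta,\zeta)$ are non-negative multiples of $\Gamma_{aa}$ or $\Gamma_{bb}$. Those in $(u_i,w_j)$ are non-negative multiples of $\Gamma_{ab}$. The remaining ones are
$$\partial_{u_i}\partial_\zeta F_f=\frac\rho{s_1}\big(1-\mathbb 1[i\in A_f]\,\Gamma_{ab}\big)\ge0,\qquad \partial_{w_j}\partial_\zeta F_f=-\frac\rho{s_2}\big(\kappa+\mathbb 1[j\in B_f]\,\Gamma_{bb}\big)\le0 .$$

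*Values.* On the cube we have $a\le\min\{1,U\}$ and $b\le1$. Lemma 4(2) therefore gives
$$F_f\ \ge\ \rho\zeta U+ab\ \ge\ \frac{\mathbf u(A_f)}{s_1}\cdot\frac{\mathbf w(B_f)}{s_2}\ \ge\ 0 .$$
So $F_f$ is an objective, and $F_f(\mathbf v_f)\ge1$.

Now take a convex combination $\mathbf x=\theta_0\mathbf v_0+\sum_{g\ge1}\theta_g\mathbf v_g$. At this point $\zeta=\theta_0$, $U=1-\theta_0$ and $W=1-\theta_0+\theta_0\rho\nu/s_2$. Since $\theta_0(1-\theta_0)\le\frac14$, the value $F_0(\mathbf x)$ is at most the sum of the first three terms of (1).

*Hiding.* At the same point,
$$a=\sum_{g\ge1}\theta_g\frac{|A_f\cap A_g|}{s_1}\le\gamma_1+\theta_f,\qquad b=\sum_{g\ge1}\theta_g\frac{|B_f\cap B_g|}{s_2}\le\gamma_2+\theta_f .$$
If $\theta_f<\gamma_1$, then $a<t/2$ and $b<r/2$, so $F_f=F_0$ near $\mathbf x$. At most $1/\gamma_1$ indices have $\theta_f\ge\gamma_1$. Choose $f$ uniformly and apply Lemma 5 with $\delta=1/(\gamma_1N)$. $\square$

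**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*(a) Let $c\ge1$ be an integer and let $n$ be sufficiently large in terms of $c$. For every $m\in[0,1]$ there is a polytope $\mathcal K\subseteq[0,1]^n$ with $\min_{\mathcal K}\|\mathbf x\|_\infty=m$ on which every algorithm with $n^c$ feasible queries has ratio at most*
$$\frac{1-m}4+Cc\left(\frac1{\sqrt n}+\frac{(1-m)^{2/3}}{n^{1/6}}\right).$$

*(b) For all $n,Q\ge1$ there is a polytope in $[0,1]^n$ on which every algorithm with $Q$ feasible queries has ratio at most $C\sqrt{\ln(2nQ)/n}$.*

*Proof.* (a) By Bertrand's postulate, choose a prime $p\in[\sqrt n/4,\sqrt n/2]$. Put
$$\rho=1-m,\qquad \lambda=2c+3,\qquad h=1+\lfloor(\rho p)^{2/3}\rfloor\le p .$$
Identify $[\nu]$ with $\mathbb F_p^2$. The indices $f$ are the $N=p^\lambda$ polynomials over $\mathbb F_p$ of degree at most $\lambda$ with $f(0)=0$. Let $A_f$ be the graph of $f$, and let $B_f$ be that graph thickened to height $h$:
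$$A_f=\{(x,f(x)):x\in\mathbb F_p\},\qquad B_f=\{(x,f(x)+j):x\in\mathbb F_p,\ 0\le j<h\}.$$
For $f\ne g$, the polynomial $f-g$ is non-constant, so it takes each value at most $\lambda$ times. Hence $|A_f\cap A_g|\le\lambda$ and $|B_f\cap B_g|\le\lambda h^2$.

Apply Lemma 6 with $s_1=p$, $s_2=hp$, $\gamma_1=\lambda/p$ and $\gamma_2=\lambda h/p$. The ratio is at most
$$\frac\rho4+\frac1p\left(\frac{3\rho p}{2h}+\frac{3(\rho p)^2}{8h^2}+8\lambda h+\frac{n^c+1}{p^{2c+1}}\right).$$
Since $\rho p\le h^{3/2}$, the first two terms in the bracket sum to at most $2h$. The last term is at most $1$ for large $n$. So the ratio is at most $\rho/4+(8\lambda+3)h/p$. The claim follows from $h/p\le1/p+\rho^{2/3}p^{-1/3}$.

(b) Let $L=\lceil\ln(2nQ)\rceil$ and $k=\lfloor\sqrt{n/(4L)}\rfloor$. We may assume $k\ge4$, since otherwise the bound exceeds $1$ for large $C$. Split $\nu=k^2L$ elements into $kL$ blocks of size $k$. A *transversal* is a set with one element from each block.

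A uniform transversal meets a fixed one in a binomial number $Z$ of elements, with mean $L$. Thus
$$\Pr[Z>3L]\le e^{-3L}\,\mathbb E\,e^Z\le e^{(e-4)L}\le e^{-L}.$$
A maximal family of transversals with pairwise intersections at most $3L$ therefore has $N\ge e^L\ge n(Q+1)$ members. Use this family for both set systems in Lemma 6, with $m=1$ and $\gamma_1=\gamma_2=3/k$. The ratio is at most $24/k+k/(3n)\le25/k$. $\square$

### 3.2 Arbitrary queries

An infeasible query can have so much mass that it meets every hidden set heavily. We therefore let the thresholds grow with the mass of the query. This violates the sign rule slightly, and we repair it with a term that does not depend on the hidden set.

**Theorem 2.** *Let $Q\ge1$, $L=\lceil\ln(2nQ)\rceil$ and $k=\lfloor\sqrt{n/(32L)}\rfloor$, and assume $k\ge2$. There is a set $\mathcal K$, the intersection of $[0,1]^n$ with one half-space, on which every algorithm with $Q$ queries anywhere in $[0,1]^n$ has ratio at most $25\ln(25k)/k$. For polynomial $Q$, this is $O(n^{-1/2}\log^{3/2}n)$.*

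*Proof.* Split $\nu=16k^2L$ elements into $s=4kL$ blocks of size $4k$, and let $S$ be a uniform transversal. Write the first $2\nu$ coordinates as $(\mathbf u,\mathbf 1-\mathbf w)$ and ignore the others. Define $\mathcal K$ by
$$\|\mathbf u\|_1+\|\mathbf w\|_1\le2s .$$
Put
$$a=\frac{\mathbf u(S)}{4L},\qquad b=\frac{\mathbf w(S)}{4L},\qquad t=1+\frac{\|\mathbf u\|_1}s,\qquad r=1+\frac{\|\mathbf w\|_1}s .$$
On the cube, $a,b\in[0,k]$ and $t,r\in[1,5k]$. Define
$$F_0=H(t,r)=3k\,tr\ln\frac{625k^2}{tr},\qquad F_S=F_0+\Gamma(a,t;b,r).$$
The logarithm is at least $\ln25>3$, so
$$H\ge9k\,tr,\qquad H_{tt}=-\frac{3kr}t,\qquad H_{rr}=-\frac{3kt}r,\qquad H_{tr}=3k\Big(\ln\frac{625k^2}{tr}-2\Big)\ge3k.\tag{2}$$
In particular, $F_0$ is an objective.

*DR-submodularity.* Let $\sigma_i=\mathbb 1[i\in S]$ and
$$D_i=4L\,\partial_{u_i}=\sigma_i\partial_a+\tfrac1k\partial_t,\qquad D'_j=4L\,\partial_{w_j}=\sigma_j\partial_b+\tfrac1k\partial_r .$$
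Write $z=a/t$, $P=t\psi(z)$ and $R=r\psi(b/r)$, so that $\Gamma=(t-a)(r-b)-PR$. Since $\psi''\le\frac32$ and $\psi''(z)=0$ for $z\geq\frac32$,
$$D_iD_jP=\frac{\psi''(z)}t\Big(\sigma_i-\frac zk\Big)\Big(\sigma_j-\frac zk\Big)\ \ge\ -\frac{z\,\psi''(z)}{kt}\ \ge\ -\frac3{kt}.$$
Using $0\le R\le r$ and (2), we get
$$D_iD_jF_S=\frac{H_{tt}}{k^2}-R\,D_iD_jP\ \le\ -\frac{3r}{kt}+\frac{3r}{kt}=0 .$$
By symmetry, $D'_iD'_jF_S\le0$.

For the mixed derivatives, note that $P_a=\psi'(z)\in[-1,0]$. Also $P_t=\psi(z)-z\psi'(z)\in[0,1]$, because this expression decreases from $1$ to $0$ on $z\ge0$. The same bounds hold for $R_b$ and $R_r$. Hence
$$D_iD'_j\Gamma=\sigma_i\sigma_j(1-P_aR_b)+\frac{1-P_tR_r}{k^2}-\frac{\sigma_i(1+P_aR_r)+\sigma_j(1+P_tR_b)}k\ \ge\ -\frac2k .$$
As $D_iD'_jH=H_{tr}/k^2\ge3/k$, the function $F_S$ obeys the sign rule.

*Values.* Lemma 4(2) and (2) give
$$F_S\ \ge\ ab-k(t+r)+9k\,tr\ \ge\ ab\ \ge\ 0 .$$
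So $F_S$ is an objective, and its value at the feasible point $\mathbf u=\mathbf w=\mathbf 1_S$ is at least $k^2$. On $\mathcal K$ we have $t+r\le4$. Thus $1\le tr\le4$ and $F_0\le24k\ln(25k)$ there.

*Hiding.* Fix any point of the cube. The quantity $\mathbf u(S)$ is a sum of independent variables in $[0,1]$, and its mean is $\|\mathbf u\|_1/(4k)=L(t-1)$. Therefore
$$\Pr[a\ge t/2]=\Pr[\mathbf u(S)\ge2Lt]\le e^{(e-1)L(t-1)-2Lt}\le e^{-2L}.$$
The same bound holds for $\Pr[b\ge r/2]$. By Lemma 4(1), Lemma 5 applies with $\delta=2e^{-2L}$. It bounds the ratio by
$$\frac{24\ln(25k)}k+2(Q+1)e^{-2L}\ \le\ \frac{25\ln(25k)}k.\qquad\square$$

All these hard objectives have optimum at least $1$, and their first and second derivatives are bounded by a polynomial in $n$. The hardness therefore does not come from a lack of smoothness.

### 3.3 A single starting point

**Proposition 1.** *For even $n\ge4$ there is a polytope in $[0,1]^n$ on which the Frank–Wolfe algorithm of [6] has ratio at most $18/n$. This holds for every starting point fixed in advance, all step sizes in $[0,1]$, and any number of iterations.*

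*Proof.* Let $\nu=n/2$ and $\mathbf x=(\mathbf u,\mathbf 1-\mathbf w)$. Define $\mathcal K$ by $\mathbf u=\mathbf w$ and $\|\mathbf u\|_1=1$. Choose $j$ with $u_j\le1/\nu$ at the starting point, and choose $j'\ne j$. With $t=3/\nu$, let
$$F=\Gamma(u_j,t;w_j,t)+2t+tu_{j'}.$$
By Lemma 4, $F$ is an objective with $F\ge u_jw_j$, so $\mathrm{OPT}\ge1$.

While $u_j\le1/\nu$, the term $\Gamma$ vanishes near the iterate. The linear step then selects the vertex with $u_{j'}=1$, so $u_j$ never increases. All iterates have value at most $3t=18/n$. $\square$

## 4 Offline Maximization over Arbitrary Convex Sets

We now match Theorem 1 by using several starting points. Assume $n\ge4$. Coordinates that are constant on $\mathcal K$ can be fixed and removed. This does not increase $m$, and the bounds below use only that at most $n$ coordinates remain. So we assume that every width $\omega_i=\max_{\mathcal K}x_i-\min_{\mathcal K}x_i$ is positive.

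A finite set $\mathcal P\subseteq\mathcal K$ has *reach* $\rho$ if for every $\mathbf y\in\mathcal K$ there is a distribution on $\mathcal P$ with
$$\mathbb E_{\mathbf p}\big[\mathbf 1-(\mathbf p\vee\mathbf y)\big]\ \ge\ \rho\,(\mathbf 1-\mathbf y).\tag{3}$$
The point of minimum infinity norm, used in [6], has reach $1-m$ on its own. Several points can do better because the distribution may depend on $\mathbf y$.

**Lemma 7.** *Every compact convex set $\mathcal K\subseteq[0,1]^n$ contains*

*(a) a set of at most $n+1$ points with reach $1/\sqrt n$, and*

*(b) for each integer $1\le q\le n$, a set of at most $(en/q)^{2q}$ points with reach $\frac13\sqrt{q/n}$.*

*Proof.* Let $\mathbf c$ maximize $\sum_i\ln(1-x_i)$ over $\mathcal K$. The maximum is finite because the widths are positive. Fix $\mathbf y\in\mathcal K$ and put $r_i=(1-y_i)/(1-c_i)$. First-order optimality of $\mathbf c$ gives $\sum_i(r_i-1)\le0$, so
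$$\sum_ir_i\le n.\tag{4}$$

To prove reach $\rho$, it suffices to find weights $\mu_{\mathbf p}\ge0$ of positive total at most $1/\rho$ such that $\sum_{\mathbf p}\mu_{\mathbf p}(\mathbf 1-(\mathbf p\vee\mathbf y))\ge\mathbf 1-\mathbf y$. A weight $k\ge1$ on $\mathbf c$ contributes at least $\min\{1,k/r_i\}(1-y_i)$ in coordinate $i$. It remains to handle the *heavy* coordinates, those with $r_i>k$.

(a) Let $\mathbf p^i$ minimize $x_i$ over $\mathcal K$, and take $\mathbf c$ together with all the $\mathbf p^i$. Give $\mathbf c$ the weight $k=\sqrt n/2$. For each heavy $i$, give $\mathbf p^i$ the weight $1-k/r_i$. Since $p^i_i\le y_i$, this supplies the missing amount in coordinate $i$. By the inequality $1-k/r_i\le r_i/(4k)$ and (4), the total weight is at most $k+n/(4k)=\sqrt n$.

(b) Consider the vectors $\mathbf a$ of non-negative integers with at most $q$ non-zero entries and with sum at most $n$. Their number is at most $\sum_{j\le q}\binom nj^2\le(en/q)^{2q}$. For each of them choose a point $\mathbf p^{\mathbf a}\in\mathcal K$ with $1-p^{\mathbf a}_i\ge a_i(1-c_i)$ for all $i$, if one exists. Take $\mathbf p^{\mathbf 0}=\mathbf c$.

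Give $\mathbf c$ the weight $k=\sqrt{n/q}$. By (4) there are at most $n/k=kq$ heavy coordinates. Split them into at most $\lceil k\rceil$ groups of size at most $q$. For each group, let $a_i=\lfloor r_i\rfloor$ on the group and $a_i=0$ elsewhere. The point $\mathbf p^{\mathbf a}$ exists, because $\mathbf y$ satisfies its constraints. Give it weight $1$.

A heavy coordinate now receives at least $(k+\lfloor r_i\rfloor)(1-c_i)\ge1-y_i$. The total weight is at most $2k+1\le3k$. $\square$

The algorithm runs the ascent method of [19] from every point of $\mathcal P$. We state it for a sequence of objectives, so that it also serves in Section 5. Let $D$ bound the diameter of $\mathcal K$.

> **Algorithm 1: Multi-start Gradient Ascent $(\mathcal K,\mathcal P)$**
>
> Set $\mathbf z^1_{\mathbf p}=\mathbf p$ for all $\mathbf p\in\mathcal P$. For $t=1,\dots,T$ and every $\mathbf p\in\mathcal P$:
>
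> 1. Form the candidate $\mathbf x^t_{\mathbf p}=(\mathbf p+\mathbf z^t_{\mathbf p})/2$ and query $F^t(\mathbf x^t_{\mathbf p})$.
> 2. Draw $\theta\in[0,\frac12]$ with density $\frac23(1-\theta)^{-3}$. Set $\mathbf g^t_{\mathbf p}=\frac32\nabla F^t\big((1-\theta)\mathbf p+\theta\mathbf z^t_{\mathbf p}\big)$.
> 3. Set $\mathbf z^{t+1}_{\mathbf p}=\mathrm{Proj}_{\mathcal K}(\mathbf z^t_{\mathbf p}+\eta_t\mathbf g^t_{\mathbf p})$, where $\eta_t=D\big/\sqrt{2\sum_{j\le t}\|\mathbf g^j_{\mathbf p}\|^2}$. Do not move while this sum is zero.

All queries are feasible.

**Lemma 8.** *Suppose that $\mathcal P$ has reach $\rho$, and that $\|\nabla F^t\|\le G$ at the points queried in step 2. Then for every $\mathbf y\in\mathcal K$,*
$$\max_{\mathbf p\in\mathcal P}\frac1T\sum_t\mathbb E\,F^t(\mathbf x^t_{\mathbf p})\ \ge\ \frac\rho4\cdot\frac1T\sum_tF^t(\mathbf y)-\frac{DG}{\sqrt T}.$$
*The same holds if step 3 is performed in rescaled coordinates, with $D$ and $G$ measured in those coordinates.*

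*Proof.* Draw $\mathbf p$ from the distribution in (3). Fix $t$, condition on the past, and put $\mathbf x_{\mathbf p,\theta}=(1-\theta)\mathbf p+\theta\mathbf z^t_{\mathbf p}$. Since $\mathbf 1-\mathbf x_{\mathbf p,\theta}\ge(1-\theta)(\mathbf 1-\mathbf p)$, we have
$$\mathbf 1-(\mathbf x_{\mathbf p,\theta}\vee\mathbf y)\ \ge\ (1-\theta)\big(\mathbf 1-(\mathbf p\vee\mathbf y)\big).$$
Lemma 2 then gives $\mathbb E_{\mathbf p}F^t(\mathbf x_{\mathbf p,\theta}\vee\mathbf y)\ge(1-\theta)\rho F^t(\mathbf y)$. Average Lemma 3 over $\mathbf p$ and use $\int_0^{1/2}(1-\theta)^{-2}d\theta=1$. This yields
$$\mathbb E\Big[4F^t(\mathbf x^t_{\mathbf p})+\langle\mathbf g^t_{\mathbf p},\mathbf y-\mathbf z^t_{\mathbf p}\rangle\Big]\ \ge\ \rho F^t(\mathbf y).\tag{5}$$

For each $\mathbf p$, the usual telescoping bound for projected gradient ascent gives
$$\sum_t\langle\mathbf g^t_{\mathbf p},\mathbf y-\mathbf z^t_{\mathbf p}\rangle\le\frac{D^2}{2\eta_T}+\sum_t\frac{\eta_t}2\|\mathbf g^t_{\mathbf p}\|^2\le D\sqrt{2\sum_t\|\mathbf g^t_{\mathbf p}\|^2}\le3DG\sqrt T .$$
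The left side does not change when coordinates are rescaled. Sum (5) over $t$ and divide by $4T$. $\square$

**Theorem 3.** *Let $0<\epsilon<\frac18$. On every compact convex set $\mathcal K\subseteq[0,1]^n$, a randomized algorithm achieves the ratio*
$$\Big(\frac14-2\epsilon\Big)\max\Big\{1-m,\ \frac1{\sqrt n}\Big\}$$
*with $O(n^6/\epsilon^4)$ feasible queries. For each integer $1\le q\le n$, the ratio $\frac1{13}\sqrt{q/n}$ is achievable with $O\big((en/q)^{2q}n^6\big)$ feasible queries.*

*Proof.* Take a set with reach $\rho\ge1/\sqrt n$. We first move it slightly inward, so that the gradients can be bounded in terms of $\mathrm{OPT}$.

For each coordinate choose a minimizer and a maximizer in $\mathcal K$, and let $\mathbf o$ be the average of these points. Replace every starting point $\mathbf p$ by $(1-\epsilon)\mathbf p+\epsilon\mathbf o$. The resulting set $\mathcal P$ has reach $(1-\epsilon)\rho$. A point $\mathbf x$ queried in step 2 puts weight at least $\epsilon/(4n)$ on each chosen minimizer and maximizer. Hence
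$$\min\{x_i,1-x_i\}\ge\frac{\epsilon\,\omega_i}{4n}.$$

Concavity in coordinate $i$ and non-negativity give
$$x_i\,\partial_iF(\mathbf x)\le F(\mathbf x)\qquad\text{and}\qquad-(1-x_i)\,\partial_iF(\mathbf x)\le F(\mathbf x).$$
Therefore $\omega_i|\partial_iF(\mathbf x)|\le4n\,\mathrm{OPT}/\epsilon$. In the coordinates $x_i/\omega_i$ we may thus take $D=\sqrt n$ and $G=4n^{3/2}\mathrm{OPT}/\epsilon$. The algorithm does not need to know $G$.

Run Algorithm 1 in these coordinates with $F^t=F$ and $T=\lceil16n^5/\epsilon^4\rceil$, and return the best candidate. This takes $2|\mathcal P|T$ queries. By Lemma 8, the expected value is at least
$$\Big(\frac{(1-\epsilon)\rho}4-\frac\epsilon{\sqrt n}\Big)\mathrm{OPT}\ \ge\ \Big(\frac14-2\epsilon\Big)\rho\,\mathrm{OPT}.$$

For the first claim, use the set of Lemma 7(a) together with a point of minimum infinity norm. For the second, add the set of Lemma 7(b) and take $\epsilon=1/104$. $\square$

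**Corollary 1.** *Consider algorithms that make only feasible queries.*

*(a) Fix an integer $c\ge7$. The best ratio achievable with $n^c$ queries on all convex sets with parameter $m$ is $\Theta(\max\{1-m,n^{-1/2}\})$ as $n\to\infty$, uniformly in $m$. If $(1-m)\sqrt n\to\infty$, it is $(1+o(1))(1-m)/4$.*

*(b) There is a constant $C'$ such that, for $C'\sqrt{\ln n/n}\le\alpha\le1/13$, the number of queries needed for ratio $\alpha$ on all convex sets is at least $e^{\Omega(\alpha^2n)}$ and at most $e^{O(\alpha^2n\ln(1/\alpha))}$.*

*Proof.* For (a), combine Theorem 3, for $\epsilon=n^{-1/5}$, with Theorem 1(a). The term $(1-m)^{2/3}n^{-1/6}$ is at most $\max\{1-m,n^{-1/2}\}$, and it is $o(1-m)$ when $(1-m)\sqrt n\to\infty$. For (b), combine Theorem 1(b) with Theorem 3 for $q=\lceil169\alpha^2n\rceil$. $\square$

## 5 Online Maximization over Arbitrary Convex Sets

The starting points depend only on $\mathcal K$, and the candidates of round $t$ are known before $F^t$ is queried. An experts algorithm can therefore choose among them.

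**Theorem 4.** *Let $\mathcal K\subseteq[0,1]^n$ be a compact convex set of diameter $D$, and let $F^1,\dots,F^T$ be objectives with $\|\nabla F^t\|\le G$ on $\mathcal K$. There is an online algorithm with at most $2n+4$ feasible queries per round that has*
$$\left(\frac14\max\Big\{1-m,\frac1{\sqrt n}\Big\},\ O\Big(DG\sqrt{\frac{\ln n}T}\Big)\right)\text{-regret}.$$

*Proof.* Let $\mathcal P$ consist of the set of Lemma 7(a) and a point of minimum infinity norm. Run Algorithm 1. In round $t$, play $\mathbf x^t_{\mathbf p}$, where $\mathbf p$ is drawn by the Hedge algorithm [7] with rewards $F^t(\mathbf x^t_{\mathbf p})$.

The rewards of each round lie in an interval of length $DG$. So the expected average reward of Hedge is within $O(DG\sqrt{\ln|\mathcal P|/T})$ of that of the best $\mathbf p$. Lemma 8 completes the proof. $\square$

This ratio is optimal in the sense of Corollary 1(a). Suppose an online algorithm makes $\mathrm{poly}(n)$ feasible queries per round and has $(\alpha,\mathrm{poly}(n,D,G)\,T^{-\gamma})$-regret for a constant $\gamma>0$. Run it on $T=\mathrm{poly}(n)$ copies of a hard objective from Section 3.1, and output the point played in a uniformly random round. This achieves ratio $\alpha-1/n$ on those objectives with polynomially many queries. Hence $\alpha-1/n$ obeys the bound of Theorem 1(a) for some constant $c$.

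## 6 Conclusion

The parameter introduced in [6] governs the optimal ratio until $1-m$ falls to order $1/\sqrt n$. Below that level, the optimal ratio with polynomially many feasible queries is $\Theta(1/\sqrt n)$.

Three gaps remain. With arbitrary queries, our worst-case bounds differ by a factor $O(\log^{3/2}n)$. With $n^c$ feasible queries, we only place the constant in front of $1/\sqrt n$ between orders $\sqrt c$ and $c$. The two exponents in Corollary 1(b) differ by a factor $O(\ln(1/\alpha))$.

## A Properties of DR-submodularity

*Proof of Lemma 2.* Given $\mathbf X$, round each coordinate with $y_i<1$ independently to $y_i$ or $1$, preserving its mean. Since $F$ is concave in each coordinate, this does not increase the expected value. The rounded vector is $\mathbf y\vee\mathbf 1_A$ for a random set $A$ with $\pi_i=\Pr[i\in A]\le1-\rho$.

The set function $g(A)=F(\mathbf y\vee\mathbf 1_A)$ is non-negative and submodular. Order the coordinates so that $\pi_1\ge\dots\ge\pi_n$, and put $\pi_{n+1}=0$. Submodularity gives $g(A)\ge g(\emptyset)+\sum_{i\in A}\big(g([i])-g([i-1])\big)$. Taking expectations and summing by parts,
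$$\mathbb E\,g(A)\ \ge\ (1-\pi_1)\,g(\emptyset)+\sum_{i=1}^n(\pi_i-\pi_{i+1})\,g([i])\ \ge\ \rho F(\mathbf y).\qquad\square$$

*Proof of Lemma 3.* Let $\varphi(\theta)=F(\mathbf x_\theta)$. We have $\mathbf y-\mathbf x_\theta=(\mathbf y-\mathbf z)+(1-\theta)(\mathbf z-\mathbf p)$. Lemma 1 and non-negativity therefore give
$$(1-\theta)\varphi'(\theta)+2\varphi(\theta)+\langle\nabla F(\mathbf x_\theta),\mathbf y-\mathbf z\rangle\ \ge\ F(\mathbf x_\theta\vee\mathbf y).$$
Divide by $(1-\theta)^3$ and integrate over $[0,\frac12]$. After the division, the first two terms form the derivative of $\varphi(\theta)/(1-\theta)^2$. They contribute $4\varphi(\frac12)-\varphi(0)\le4F(\mathbf x_{1/2})$. $\square$
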